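# One-Pass Complex Stochastic Gradient Descent and Singular Inner Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Gradient Descent (SGD) can recover a function in a complex reproducing kernel Hilbert space by revisiting its samples many times. We ask what it can learn from an infinite sequence of sample points when each point is used once, in an order of our choice. The answer is the orthogonal complement of the functions whose normalized values on the sample are square-summable. No order learns any other direction, and a generic order learns all of these, for all constant step sizes in $(0,2)$ simultaneously. In the Hardy space, this subspace is either the whole space or a model space. For samples tending to the boundary, the associated inner function has no Blaschke factor, and every singular inner function occurs. For separated samples, we give a formula for the singular measure, and we characterize the singular inner functions that occur by the divergence of a radial integral.

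## 1. Introduction

Stochastic iterative methods are often run on data streams, where a sample is discarded once it has been used. Alpay and Battaglia [1] recently analyzed SGD with complex parameters and described its directional bias for finite least-squares problems. They used it to recover superoscillations in the Fock space and a Blaschke product in the Hardy space. The latter experiment makes $500000$ updates on $50$ sample points, so each point is seen about ten thousand times.

It is natural to ask what happens in the opposite regime, with infinitely many points and one visit to each. In the Hardy space, what the *data* determine is classical. Either the points violate the Blaschke condition and determine every function, or they determine a function up to a multiple of their Blaschke product. One might expect the same dichotomy to govern the algorithm, at least if the points are well ordered. To the best of our knowledge, this question has not been considered.

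We show that the Blaschke product is replaced by a different inner function. For example, let

$$a_n=\frac{\log n-2}{\log n+2}\quad(n\ge 2),\qquad S(z)=\exp\Big(-\frac{1+z}{1-z}\Big).$$

These points determine every function in $H^2$. Nevertheless, the directions that one pass can learn are exactly those orthogonal to $SH^2$, although $S$ has no zeros. With shuffled data and a small step size, SGD returns approximately the orthogonal projection of the target onto $H^2\ominus SH^2$.

## 2. Notation

Throughout, $\mathcal H$ is a separable complex Hilbert space whose inner product is linear in the first argument. The orthogonal projection onto a closed subspace $\mathcal M$ is $\Pi_{\mathcal M}$. The letters $c,C$ denote positive constants that may change from line to line, and $x\asymp y$ means $cx\le y\le Cx$.

On the unit circle $\mathbb T$, we write $m$ for normalized Lebesgue measure and $d$ for arc distance. Measures on $\mathbb T$ are finite and positive. The Poisson integral of $\nu$ and the inner function of a singular measure $\sigma$ are

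$$P\nu(z)=\int\frac{1-|z|^2}{|\zeta-z|^2}\,d\nu(\zeta),\qquad S_\sigma(z)=\exp\Big(-\int\frac{\zeta+z}{\zeta-z}\,d\sigma(\zeta)\Big).$$

Thus $|S_\sigma|=e^{-P\sigma}$. Inner functions differing by a unimodular constant are identified. The density of the part of $\nu$ that is absolutely continuous with respect to $\sigma$ is $d\nu/d\sigma$.

In the unit disk $\mathbb D$, let $\phi_w(z)=(w-z)/(1-\overline wz)$ and $\rho(z,w)=|\phi_w(z)|$. A sequence $(a_n)$ is *separated* if $\inf_{j\ne n}\rho(a_j,a_n)>0$. For $\alpha>0$ and $\frac12\le|a|<1$, we define arcs and cones by

$$I_\alpha(a)=\{\zeta\in\mathbb T: d(\zeta,a/|a|)<\alpha(1-|a|)\},\qquad \Gamma_\alpha(\zeta)=\{a:\tfrac12\le|a|<1,\ \zeta\in I_\alpha(a)\}.$$

## 3. Background

### 3.1. The Kaczmarz Method in Hilbert Space

Normalized SGD for least squares is the relaxed Kaczmarz method. Kwapień and Mycielski [12] call a sequence of unit vectors *effective* if one pass of the Kaczmarz method recovers every vector, and they characterized the effective stationary sequences. Haller and Szwarc [8] gave a general criterion involving the inverse of the triangular part of the Gram matrix. Step sizes other than $1$ are treated in [11]. In these works the order is prescribed. We determine which sequences become effective after reordering, and what can be recovered from the others.

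### 3.2. Sampling Without Replacement

For finite problems, Li and Sun [13, Lemma 3.1] proved that a randomly permuted coordinate sweep achieves, in expectation, a fixed fraction of the decrease of a proximal step. We need an inequality of this kind, Lemma 2(a) below. Its real version follows from their result, and we claim no novelty for it. We also compare a shuffled pass with gradient flow. Liu [14] makes such a comparison for the expected update operator of $n$ samples and step sizes $O(n^{-1/2})$. Our Lemma 2(b), for rank-one updates, holds in mean square and uniformly in $n$.

### 3.3. Inner Functions and Thin Sequences

We use inner-outer factorization and Beurling's theorem freely; see [6]. The latter says that every nonzero closed subspace of $H^2$ invariant under multiplication by $z$ is $\theta H^2$ for an inner function $\theta$. We also use the following result.

**Theorem A (Relative Fatou Theorem [4]).** *Let $\sigma\neq0$ and $\nu$ be measures on $\mathbb T$. At $\sigma$-almost every point, $P\nu/P\sigma$ has the nontangential limit $d\nu/d\sigma$. In particular, if $\sigma$ is singular, then $P\sigma\to\infty$ nontangentially $\sigma$-almost everywhere.*

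The existence of a nonzero $g\in H^\infty$ with $\sum(1-|a_n|)|g(a_n)|<\infty$ is a thinness condition on $(a_n)$. This condition and its variants are studied in [5, 16, 17]. Our problem leads to the further question of which inner factor all such functions share. Expansions in Hardy space kernels whose coefficients need not come from an algorithm are studied in [7].

## 4. Contributions

Section 5 identifies the directions that one pass of complex SGD can learn. Theorem 1 gives an obstruction valid for every order, and Theorem 2 shows that it is the only one. Corollary 1 characterizes the sequences that have an effective rearrangement.

Section 6 shows that, for shuffled data and small step sizes, the directional bias becomes an orthogonal projection (Theorem 3).

Section 7 computes this projection in the Fock and Hardy spaces. Theorem 4 attaches an inner function to a sample in the disk and shows that every inner function arises. Theorem 5 computes it for separated samples, and Theorem 6 determines exactly which functions arise from such samples.

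The proofs are in Appendices A and B.

## 5. One-Pass Complex SGD

### 5.1. Problem Setup

Let $(k_n)_{n\ge1}$ be unit vectors in $\mathcal H$, with repetitions allowed. In kernel regression with kernel $K$ and sample points $z_n$, we take $k_n=K(\cdot,z_n)/K(z_n,z_n)^{1/2}$. For a target $f\in\mathcal H$, the $n$-th loss is $h\mapsto\frac12|\langle h-f,k_n\rangle|^2$, and its complex gradient is $\langle h-f,k_n\rangle k_n$.

An *order* is a permutation $\pi$ of $\mathbb N$. Starting at $f^{(0)}=0$, the iterates are

$$f^{(t)}=f^{(t-1)}-\eta\,\langle f^{(t-1)}-f,k_{\pi(t)}\rangle k_{\pi(t)}.\tag{1}$$

The experiments in [1] apply a normalized update of this form to a coefficient vector. Since our sample is infinite, we apply it to the function itself. We make the following assumptions.

**Assumption 1 (Exact Labels).** The values $\langle f,k_n\rangle$ are observed without noise.

**Assumption 2 (Constant Step Size).** The step size $\eta\in(0,2)$ does not depend on $t$.

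**Assumption 3 (Non-Orthogonality).** If $\eta=1$, no two of the vectors $k_n$ are orthogonal.

The last assumption is automatic in the Hardy and Fock spaces, whose kernels have no zeros. It enters only through Theorem 1, which fails for an orthonormal basis with $\eta=1$.

Following [1], we measure the error in a direction $h$ by $\langle f^{(t)}-f,h\rangle$. We say that $(\pi,\eta)$ *learns* $h$ if this quantity tends to zero for every target $f$. Define

$$\mathcal V=\Big\{g\in\mathcal H:\sum_n|\langle g,k_n\rangle|^2<\infty\Big\},\qquad \mathcal N=\overline{\mathcal V},\qquad \mathcal L=\mathcal V^\perp .$$

These spaces do not change if the samples are reordered or finitely many are deleted.

### 5.2. One-Pass SGD Results

**Theorem 1 (Obstruction for Every Order).** *For every order and step size, each learned direction belongs to $\mathcal L$.*

To state the converse, we give the set of orders the topology of pointwise convergence, which makes it a Baire space.

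**Theorem 2 (Convergence for a Generic Order).** *There is a dense $G_\delta$ set of orders for which the following hold.*

1. *For every $\eta\in(0,2)$ and every $f$, the iterates converge in norm to a vector $f_\eta$ with $f-f_\eta\in\mathcal N$.*
2. *For every step size, the learned directions are exactly $\mathcal L$, and the final errors $\{f-f_\eta:f\in\mathcal H\}$ are dense in $\mathcal N$.*
3. *As $\eta\to0$, $f_\eta$ converges weakly to $\Pi_{\mathcal L}f$.*

Together, the two theorems give a criterion for complete recovery.

**Corollary 1 (Effective Rearrangements).** *For a given step size, some order satisfies $f^{(t)}\to f$ for every target if and only if*

$$\sum_n|\langle g,k_n\rangle|^2=\infty\qquad\text{for every }g\ne0 .$$

**Remark 1.** The choice of order matters. In $H^2$, take $a_n=\frac12e^{i\log n}$ and $\eta=1$. These points are dense in a circle, so $\mathcal V=\{0\}$. In the given order, the error $e_t=f-f^{(t)}$ is orthogonal to $k_t$, whence $\|e_{t+1}\|\ge|\langle k_t,k_{t+1}\rangle|\,\|e_t\|$. Since $1-|\langle k_t,k_{t+1}\rangle|^2=\rho(a_t,a_{t+1})^2=O(t^{-2})$, only the multiples of $k_1$ are recovered.

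**Remark 2.** Listing each sample a bounded number of times does not change $\mathcal V$, so a bounded number of visits learns no additional direction. Listing each sample infinitely often turns $\mathcal V$ into the space of functions vanishing on the sample. In $H^2$, this recovers the Blaschke dichotomy.

## 6. Directional Bias

For a finite consistent system, the expected error along each right singular vector decays at a rate set by the singular value [1, Corollary 1]. In one pass over an infinite sample, the corresponding distinction is between $\mathcal L$ and $\mathcal N$. The orders in Theorem 2 are not explicit, but ordinary shuffling exhibits the same splitting.

**Theorem 3 (Directional Bias of One Shuffled Pass with Small Learning Rate).** *Let $f^{N,\eta}$ be the output of (1) after one pass over $k_1,\dots,k_N$ in uniformly random order. For every $f\in\mathcal H$,*

$$\lim_{\eta\to0}\ \limsup_{N\to\infty}\ \mathbb E\,\|f^{N,\eta}-\Pi_{\mathcal L}f\|^2=0 .$$

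## 7. Applications

### 7.1. Fock Space and Superoscillations

The Fock space has kernel $e^{z\overline w}$, so $|\langle g,k_n\rangle|^2=|g(z_n)|^2e^{-|z_n|^2}$. The following three examples follow directly from the definition of $\mathcal V$.

If $(z_n)$ enumerates a lattice, then $\mathcal V$ contains the polynomials, and $\mathcal L=\{0\}$. One pass therefore learns no nonzero direction, although sufficiently dense lattices are sets of stable sampling [19].

If $z_n=-in^{-\beta}$ with $\beta>0$, a function with a zero of exact order $j\geq 0$ at the origin lies in $\mathcal V$ precisely when $2j\beta>1$. The limit in Theorem 3 is then the Taylor polynomial of $f$ of degree $\lfloor 1/(2\beta)\rfloor$.

Finally, the superoscillation nodes $-i(1-2j/n)$ used in [1], taken over all $n\geq 1$ and $0\le j\le n$, are dense in a segment. Hence $\mathcal V=\{0\}$. By Corollary 1 and identity (2) below, there is an enumeration $(\lambda_t)$ of $\mathbb Q\cap[-1,1]$ along which SGD produces, for every $a>1$, a norm-convergent expansion

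$$e^{iaz}=\sum_{t\ge1}c_te^{i\lambda_tz},\qquad \sum_t|c_t|^2\le e^{a^2}.$$

### 7.2. Hardy Space and Singular Inner Functions

For a sequence $Z=(a_n)$ in $\mathbb D$ and the kernel $(1-z\overline w)^{-1}$, we have

$$\mathcal V=\mathcal V(Z)=\Big\{g\in H^2:\sum_{a\in Z}(1-|a|)\,|g(a)|^2<\infty\Big\}.$$

This space is invariant under multiplication by $H^\infty$. Beurling's theorem gives

$$\mathcal N=\theta_ZH^2,\qquad \mathcal L=H^2\ominus\theta_ZH^2,$$

where $\theta_Z$ is inner or zero. Every direction can be learned when $\theta_Z=0$, and no nonzero direction can be learned when $\theta_Z=1$.

**Theorem 4 (The Inner Function of a Sample).**

1. *If $Z$ satisfies the Blaschke condition, then $\theta_Z=1$.*
2. *If $|a_n|\to1$ and $\theta_Z\ne0$, then $\theta_Z=S_{\sigma_Z}$ for a singular measure $\sigma_Z$, possibly zero.*
3. *Every singular inner function equals $\theta_Z$ for some sequence with $|a_n|\to1$. Every inner function equals $\theta_Z$ for some sequence in $\mathbb D$.*

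For separated samples, the density of $\sigma_Z$ is an exponent of convergence.

**Theorem 5 (Formula for the Singular Measure).** *Let $Z$ be separated with $\theta_Z\ne0$. For every singular measure $\sigma\ne0$ and every $\alpha>0$,*

$$\frac{d\sigma_Z}{d\sigma}(\zeta)=\inf\Big\{q>0:\sum_{a\in Z\cap\Gamma_\alpha(\zeta)}|S_\sigma(a)|^{2q}<\infty\Big\}\qquad\text{for $\sigma$-almost every }\zeta .$$

The singular measure of any one nonzero function in $\mathcal V$ dominates $\sigma_Z$, so the formula determines $\sigma_Z$ completely. It also leads to our final characterization.

**Theorem 6 (Inner Functions of Separated Samples).** *Let $\sigma\ne0$ be singular. There is a separated sequence with $\theta_Z=S_\sigma$ if and only if, for $\sigma$-almost every $\zeta$,*

$$\int_0^1|S_\sigma(r\zeta)|^p\,\frac{dr}{1-r}=\infty\qquad\text{for all }0<p<2 .$$

The condition holds if $|S_\sigma(z)|^2\ge c/\log\frac{e}{1-|z|}$. Such functions exist, because the minimum modulus of a nonconstant singular inner function can tend to zero arbitrarily slowly [18]. The condition fails if, for some $\varepsilon>0$,

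$$|S_\sigma(r\zeta)|^2=O\Big(\big(\log\tfrac e{1-r}\big)^{-1-\varepsilon}\Big)$$

on a set of positive $\sigma$-measure. In particular, separated samples never produce point masses. A point mass does arise from a simple non-separated sample.

**Proposition 1 (One Pass as a Low-Pass Filter).** *Let $s>0$ and $a_n=(\log n-2s)/(\log n+2s)$ for $n\ge2$. Then*

$$\theta_Z(z)=\exp\Big(-s\,\frac{1+z}{1-z}\Big).$$

Under the Cayley transform and the Paley–Wiener theorem, $H^2$ becomes $L^2(0,\infty)$ and this model space becomes $L^2(0,s)$. In the limit of Theorem 3, SGD thus keeps the frequencies below $s$ and discards the others. For the target $f=1$, its error tends to $e^{-s}\theta_Z$.

## Appendix A. SGD Proofs

Put $Q_ne=e-\eta\langle e,k_n\rangle k_n$ and $T_t=Q_{\pi(t)}\cdots Q_{\pi(1)}$, so that $f-f^{(t)}=T_tf$. Each $Q_n$ is a self-adjoint contraction, with

$$\|e\|^2-\|Q_ne\|^2=\eta(2-\eta)\,|\langle e,k_n\rangle|^2.\tag{2}$$

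### A.1. The Obstruction

The first lemma is a form of the standard energy estimate for least mean squares filters; compare [10].

**Lemma 1.** *For any indices $n_1,\dots,n_t$ and any $g\in\mathcal H$,*

$$\|Q_{n_t}\cdots Q_{n_1}g-g\|^2\le\frac{\eta}{2-\eta}\sum_{i=1}^t|\langle g,k_{n_i}\rangle|^2.$$

*Proof.* Suppose the current vector is $g+u$ and the next sample is $k$. With $x=\langle u,k\rangle$ and $b=\langle g,k\rangle$, the new displacement is $u'=u-\eta(x+b)k$. Since $(1-\eta)^2+\eta(2-\eta)=1$, Cauchy–Schwarz gives

$$\|u'\|^2-\|u\|^2=|(1-\eta)x-\eta b|^2-|x|^2\le\frac\eta{2-\eta}|b|^2.$$

Summing over the steps proves the claim. ∎

*Proof of Theorem 1.* Fix $g\in\mathcal V$ and $s\ge1$. We claim that some target $f$ satisfies $T_sf=Q_{\pi(s)}g$. If $\eta\ne1$, this holds because $T_s$ is invertible. If $\eta=1$, Assumption 3 gives $k_i^\perp+\mathbb Ck_j=\mathcal H$, so $Q_j$ maps $k_i^\perp$ onto $k_j^\perp$. By induction, $T_s$ has range $k_{\pi(s)}^\perp$, and the claim follows.

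For this target and all $t\ge s$, Lemma 1 yields

$$\|T_tf-g\|^2\le\varepsilon_s^2:=\frac\eta{2-\eta}\sum_{i\ge s}|\langle g,k_{\pi(i)}\rangle|^2.$$

If $h$ is learned, then $\langle T_tf,h\rangle\to0$, so $|\langle g,h\rangle|\le\varepsilon_s\|h\|$. Letting $s\to\infty$ gives $h\perp g$. ∎

### A.2. One Shuffled Pass

For $J\subset\mathbb N$, define the regularized least-squares value

$$\mathcal E_J(f)=\inf_{g\in\mathcal H}\Big\{\|f-g\|^2+\sum_{j\in J}|\langle g,k_j\rangle|^2\Big\}.$$

The proof of the next lemma compares runs that differ in one sample, a familiar device for sampling without replacement [15].

**Lemma 2.** *Let $J$ be finite, let $0<\eta\le1$, and let $A=\sum_{j\in J}\langle\cdot,k_j\rangle k_j$. If $T$ is the product of the $Q_j$, $j\in J$, in uniformly random order, then*

$$\text{(a)}\quad \|f\|^2-\mathbb E\|Tf\|^2\ge\frac\eta8\,\mathcal E_J(f),\qquad\qquad\text{(b)}\quad \mathbb E\|Tf-e^{-\eta A}f\|^2\le2\eta\|f\|^2.$$

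*Proof.* Give the indices independent arrival times $\omega_j$, uniform on $[0,1]$. Let $e(s)$ be the result of applying to $f$, in order of arrival, the $Q_j$ with $\omega_j\le s$. Then $e(1)$ has the law of $Tf$. Let $e^j(s)$ be the same process with index $j$ omitted, which is independent of $\omega_j$. Set

$$c_j=\langle e^j(\omega_j),k_j\rangle,\qquad L=\sum_j\mathbb E|c_j|^2.$$

At time $\omega_j$, the process $e$ jumps by $-\eta c_jk_j$. Afterwards $e$ and $e^j$ undergo the same contractions. Together with (2), this gives

$$\|e(s)-e^j(s)\|\le\eta|c_j|,\qquad \|f\|^2-\mathbb E\|Tf\|^2=\eta(2-\eta)L\ge\eta L.\tag{3}$$

Let $Xg=(\langle g,k_j\rangle)_{j\in J}$, so that $A=X^*X$. Define

$$u(s)=\mathbb Ee(s),\qquad b_j(s)=\mathbb E\langle e^j(s),k_j\rangle,\qquad r=Xu-b.$$

Independence gives $\mathbb E[c_j\mid\omega_j]=b_j(\omega_j)$. Taking expectations in $e(s)=f-\eta\sum_j\mathbf 1_{\{\omega_j\le s\}}c_jk_j$, and using Jensen's inequality and (3), we obtain

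$$u'=-\eta X^*b,\qquad\int_0^1\|b\|^2\,ds\le L,\qquad\|r(s)\|^2\le\eta^2L.$$

In particular, $\int_0^1\|Xu\|^2ds\le4L$.

For (a), note that $\mathcal E_J(g)=\langle Rg,g\rangle$ with $R=A(I+A)^{-1}$. Since $R\le A$ and $RAR\le A$, the function $\varphi(s)=\mathcal E_J(u(s))$ satisfies

$$\varphi\le\|Xu\|^2,\qquad|\varphi'|\le2\eta\|b\|\,\|XRu\|\le2\|b\|\,\|Xu\|.$$

Hence $\mathcal E_J(f)=\varphi(0)\le\int_0^1(\varphi+|\varphi'|)\,ds\le8L$, and (3) proves (a).

For (b), let $w(s)=u(s)-e^{-s\eta A}f$. Then $w(0)=0$ and $w'=-\eta Aw+\eta X^*r$, so

$$\frac d{ds}\|w\|^2=-2\eta\|Xw\|^2+2\eta\operatorname{Re}\langle r,Xw\rangle\le\frac\eta2\|r\|^2\le\frac{\eta^3L}2.$$

The Efron–Stein inequality [3, Theorem 3.1] bounds the variance of a function $F$ of independent variables by $\sum_j\mathbb E|F-F_j|^2$, where $F_j$ is any function of all the variables but the $j$-th. Applied in each coordinate, it gives

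$$\mathbb E\|e(1)-u(1)\|^2\le\sum_j\mathbb E\|e(1)-e^j(1)\|^2\le\eta^2L.$$

Adding $\|w(1)\|^2$ and using $\eta L\le\|f\|^2$ proves (b). ∎

### A.3. Convergence for a Generic Order

We first observe that, for every $U\subset\mathbb N$,

$$\mathcal E_U(f)=\sup\{\mathcal E_J(f):J\subset U\text{ finite}\}.\tag{4}$$

Indeed, the minimizers for an increasing sequence of finite sets exhausting $U$ are bounded. By weak lower semicontinuity, a weak limit point has cost on $U$ at most the supremum. The reverse inequality is immediate.

*Proof of Theorem 2.* Fix $f\in\mathcal H$, $\eta\in(0,1]$ and $\varepsilon>0$. Let $G(f,\eta,\varepsilon)$ be the set of orders for which some $s$ satisfies

$$\mathcal E_{U_s}(T_sf)<\varepsilon^2,\qquad\text{where } U_s=\mathbb N\setminus\{\pi(1),\dots,\pi(s)\}.\tag{5}$$

This set is open, since (5) depends only on an initial segment of $\pi$.

To see that it is dense, start with any finite list of distinct indices. Among its extensions to finite lists of distinct indices, choose one for which $\|T_sf\|^2$ is within $\eta\varepsilon^2/16$ of the infimum. Appending a finite set $J\subset U_s$, in any order, then lowers the squared norm by at most $\eta\varepsilon^2/16$. Lemma 2(a) gives $\mathcal E_J(T_sf)\le\varepsilon^2/2$, and (4) gives (5).

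If (5) holds, there is a vector $g$ with

$$\|T_sf-g\|^2+\sum_{n\in U_s}|\langle g,k_n\rangle|^2<\varepsilon^2.$$

Then $g\in\mathcal V$. By contractivity and Lemma 1,

$$\|T_tf-g\|\le2\varepsilon\qquad\text{for all }t\ge s.\tag{6}$$

Now intersect the sets $G(f,\eta,\varepsilon)$ over a countable dense set of targets, all rational $\eta\in(0,1]$, and all rational $\varepsilon>0$. The intersection is a dense $G_\delta$. Fix an order in it. By (6), for these $f$ and $\eta$ the sequence $T_tf$ is Cauchy and its limit lies in $\mathcal N$. Since $\|T_t\|\le1$, the same holds for all $f$.

To reach the other step sizes, allow $\eta$ to be complex. On the disk $|1-\eta|<1$, each $Q_n$ is still a contraction, so the polynomials $\eta\mapsto T_tf$ are bounded by $\|f\|$. They converge on a set with an accumulation point in this disk. By Vitali's theorem for Banach-valued functions [2], they converge in norm throughout the disk to a holomorphic function $T_\infty f$. The identity theorem gives $\Pi_{\mathcal L}T_\infty f\equiv0$. This proves part 1.

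A direction is learned exactly when it is orthogonal to the range of $T_\infty$. Part 1 and Theorem 1 therefore imply part 2.

Finally, $T_t^*$ is the product of the same factors in reverse order. For $g\in\mathcal V$, Lemma 1 gives

$$|\langle T_tf-f,g\rangle|\le\|f\|\,\|T_t^*g-g\|=O(\sqrt\eta),$$

uniformly in $t$, as $\eta\to0$. Since $T_\infty f$ is bounded and lies in $\mathcal N=\overline{\mathcal V}$, it converges weakly to $\Pi_{\mathcal N}f$. This proves part 3. ∎

### A.4. Directional Bias

*Proof of Theorem 3.* Write $f=f_1+f_2$ with $f_1\in\mathcal L$ and $f_2\in\mathcal N$. Let $T$ and $A_N$ be the operators of Lemma 2 for $J=\{1,\dots,N\}$. Then $f^{N,\eta}-f_1=(f_2-Tf_2)-Tf_1$. For any $g\in\mathcal V$ and $\eta\le1$, Lemmas 1 and 2(b) give

$$\big(\mathbb E\|f^{N,\eta}-f_1\|^2\big)^{1/2}\le2\|f_2-g\|+\Big(\eta\sum_n|\langle g,k_n\rangle|^2\Big)^{1/2}+\sqrt{2\eta}\,\|f_1\|+\|e^{-\eta A_N}f_1\|.$$

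We claim that the last term tends to zero as $N\to\infty$. This is an instance of monotone convergence of quadratic forms [20], and we include the argument. The vectors $g_N=(I+\eta A_N)^{-1}f_1$ satisfy

$$\|g_N\|^2+\eta\sum_{n\le N}|\langle g_N,k_n\rangle|^2=\langle f_1,g_N\rangle\le\|f_1\|^2.$$

Thus all their weak limit points lie in $\mathcal V$, and $\langle f_1,g_N\rangle\to0$. The inequality $e^{-2x}\le(1+x)^{-1}$ for $x\geq 0$ gives $\|e^{-\eta A_N}f_1\|^2\le\langle f_1,g_N\rangle$, which proves the claim.

It remains to let $N\to\infty$, then $\eta\to0$, and then $g\to f_2$. ∎

## Appendix B. Hardy Space Proofs

When $\theta_Z\neq0$, it is the greatest common divisor of the inner factors of the nonzero elements of $\mathcal V$. Multiplying $g\in\mathcal V$ by the outer function with boundary modulus $\min(1,1/|g|)$ keeps it in $\mathcal V$ and preserves its inner factor. It therefore suffices to test divisibility on functions with $0<\|g\|_\infty\le1$, which we call *normalized*.

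Whenever a singular measure $\sigma\neq0$ is given, we write $v=P\sigma$ and $S=S_\sigma$.

### B.1. Three Lemmas

The first lemma absorbs the zeros of a function into an absolutely continuous measure. Harmonic majorants of this kind appear in [9, 16].

**Lemma 3.** *Let $g$ be normalized, with singular measure $\tau$, and let $0<\delta<1$. There is a nonnegative $\psi\in L^1(m)$ such that $h=P(\tau+\psi m)$ satisfies*

$$\int_{\mathbb T}\log|g(\phi_w(\delta\xi))|\,dm(\xi)\ge-h(w)\qquad(w\in\mathbb D).$$

*Moreover, $h/v\to d\tau/d\sigma$ nontangentially $\sigma$-almost everywhere.*

*Proof.* By the mean value property, the zero-free factor of $g$ contributes $-P(\tau+\psi_0m)(w)$, where $\psi_0=-\log|g|$ on $\mathbb T$. By Jensen's formula, a zero $b$ contributes $\log\max(\delta,\rho(b,w))$. We have

$$-\log\max(\delta,\rho(b,w))\le C_\delta\big(1-\rho(b,w)^2\big)\le C_\delta(1-|b|^2)\frac{1-|bw|^2}{|1-\overline bw|^2}.$$

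As a function of $w$, the right side is the Poisson integral of a positive function with integral $C_\delta(1-|b|^2)$. By the Blaschke condition, these functions are summable in $L^1$. The last assertion follows from Theorem A, since $\psi m\perp\sigma$. ∎

The second lemma passes from sums over the disk to sums over cones. For Lebesgue measure, counting points in cones is a basic tool in [17].

**Lemma 4.** *If $x_a\ge0$ and $\sum_{a\in Z}(1-|a|)x_a<\infty$, then, for each $\alpha>0$,*

$$\sum_{a\in Z\cap\Gamma_\alpha(\zeta)}\frac{x_a}{v(a)}<\infty\qquad\text{for $\sigma$-almost every }\zeta.$$

*Proof.* For $\zeta\in I_\alpha(a)$ we have $|\zeta-a|\le(1+\alpha)(1-|a|)$. Hence $\sigma(I_\alpha(a))\le(1+\alpha)^2(1-|a|)v(a)$, and the displayed sum is $\sigma$-integrable. ∎

The third lemma supplies the points for our constructions. We call $\lceil v(z)\rceil$ the *level* of $z$.

**Lemma 5.** *Given positive integers $(M_\ell)_{\ell\geq1}$, there are a separated set $Y\subset\mathbb D$ and functions $n_\ell:\mathbb T\to\{0,1,\dots,\infty\}$ with the following properties.*

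1. *The points $w\in Y$ of level $\ell$ satisfy $\sum(1-|w|)\le M_\ell$.*
2. *The cone $\Gamma_{15}(\zeta)$ contains at least $\min(M_\ell,n_\ell(\zeta))$ points of $Y$ of level $\ell$.*
3. *For $\sigma$-almost every $\zeta$, all $n_\ell(\zeta)$ are finite and infinitely many are nonzero.*
4. *For every $p>0$ and $\zeta\in\mathbb T$,*
$$\int_{1/2}^1|S(r\zeta)|^p\frac{dr}{1-r}\le C_p\sum_\ell n_\ell(\zeta)e^{-p\ell}.$$

*Proof.* Choose sets $W_1\subset W_2\subset\cdots$ so that $W_\ell$ is maximal among the subsets of $\{|z|\ge\frac12,\ v(z)\le\ell\}$ with mutual $\rho$-distances at least $\frac14$. Let $W$ be their union, and let $n_\ell(\zeta)$ count the points of $W\cap\Gamma_5(\zeta)$ of level $\ell$.

By maximality, for each $r\ge\frac12$ there is $w\in W$, of level at most that of $r\zeta$, with $\rho(w,r\zeta)<\frac14$. Then $|w-r\zeta|\le\frac23(1-|w|)$, which implies $w\in\Gamma_5(\zeta)$. The radii $r$ served by a single $w$ have uniformly bounded measure with respect to $dr/(1-r)$. This proves property 4, and shows that $W\cap\Gamma_5(\zeta)$ is infinite. Property 3 follows because $v\to\infty$ nontangentially $\sigma$-almost everywhere.

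For each $\ell$, list the points of $W$ of level $\ell$ by nondecreasing modulus. Keep a point $w$ unless $I_5(w)$ meets the arcs $I_5(w')$ of at least $M_\ell$ points $w'$ already kept at that level. Let $Y$ consist of all kept points.

The kept arcs of level $\ell$ cover each point of $\mathbb T$ at most $M_\ell$ times. Since $m(I_5(w))\ge1-|w|$, property 1 follows.

Property 2 is clear if every point counted by $n_\ell(\zeta)$ was kept. Otherwise, one of them has an arc meeting $M_\ell$ kept arcs $I_5(w')$ that are at least as long. For each of these, $\zeta\in I_{15}(w')$. ∎

### B.2. Realization of Inner Functions

*Proof of Theorem 4.* The Blaschke condition says that $1\in\mathcal V$, which proves part 1. If $|a_n|\to1$ and $g\in\mathcal V$ vanishes at $b\in\mathbb D$, then $g/(z-b)\in\mathcal V$. Repeating this division shows that a nonzero $\mathcal V$ has no common zero, which proves part 2.

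For part 3, let $S=S_\sigma$ be nonconstant and fix $q\in(0,1)$. We first construct a sequence $Z_q$ tending to the boundary such that

$$S\in\mathcal V(Z_q)\subset S_{q\sigma}H^2.\tag{7}$$

Choose $\delta\in(0,\frac12)$ with $\kappa:=(1-\delta)/(1+\delta)>q$. Take $Y$ from Lemma 5 with all $M_\ell=1$. For $w\in Y$, let $N_w=\lceil e^{2qv(w)}\rceil$, and attach to $w$ the points $\phi_w(\delta\xi)$ with $\xi^{N_w}=1$. Let $Z_q$ list all these points.

A point $a$ attached to $w$ satisfies $1-|a|\asymp1-|w|$, and Harnack's inequality gives $v(a)\ge\kappa v(w)$. By property 1,

$$\sum_{a\in Z_q}(1-|a|)|S(a)|^2\le C\sum_\ell e^{-2(\kappa-q)\ell}<\infty.$$

Now let $g\in\mathcal V(Z_q)$ be normalized, with $\tau$ and $h$ as in Lemma 3. Let $\mu_w$ be the quadratic mean of $|g|$ over the points attached to $w$. Then $\sum_w(1-|w|)N_w\mu_w^2<\infty$.

The Taylor polynomial of $g\circ\phi_w$ of degree $N_w-1$ approximates it within $2^{1-N_w}$ on $|z|=\delta$. This polynomial has the same quadratic mean over that circle as over the $N_w$ points $\delta\xi$. The geometric mean is at most the quadratic mean, so Lemma 3 gives

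$$e^{-h(w)}\le\mu_w+2^{2-N_w}.$$

Consequently,

$$e^{2qv(w)-2h(w)}\le2N_w\mu_w^2+C/N_w.$$

Both terms on the right are summable against $1-|w|$, the second by property 1. Lemma 4 now shows that

$$\sum_{w\in Y\cap\Gamma_{15}(\zeta)}\frac{e^{2qv(w)-2h(w)}}{v(w)}<\infty\qquad\text{for $\sigma$-almost every }\zeta.$$

For $\sigma$-almost every $\zeta$, this series has infinitely many terms, by properties 2 and 3. Along them, $v\to\infty$ and $h/v\to d\tau/d\sigma(\zeta)$. Convergence forces $d\tau/d\sigma\ge q$, which proves (7).

For $j\ge2$, delete finitely many points from $Z_{1-1/j}$ so that the remaining ones satisfy $|a|>1-1/j$ and $\sum(1-|a|)|S(a)|^2\le2^{-j}$. The union $Z$ of these sequences tends to the boundary and satisfies $S\in\mathcal V(Z)\subset SH^2$. Hence $\theta_Z=S$.

Finally, let $\theta=BS$, where $B$ is a Blaschke product with distinct zeros $b_j$ of multiplicities $d_j$. Start from a sequence realizing $S$, using part 1 if $S=1$. For each $j$, add a tail of the sequence $b_j+n^{-1/(2d_j-1)}$. An analytic function is square-summable along this tail exactly when it vanishes at $b_j$ to order at least $d_j$. Choose the tail inside $\mathbb D$ and so that its contribution to $\sum(1-|a|)|\theta(a)|^2$ is at most $2^{-j}$. The resulting sequence satisfies $\theta\in\mathcal V\subset\theta H^2$. ∎

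### B.3. Formula for the Singular Measure

*Proof of Theorem 5.* Denote the infimum in the statement by $q_*(\zeta)$. For $q,M>0$, let

$$E_{q,M}=\Big\{\zeta:\sum_{a\in Z\cap\Gamma_\alpha(\zeta)}|S(a)|^{2q}\le M\Big\}.$$

These sets are closed because the arcs $I_\alpha(a)$ are open. In particular, $q_*$ is a Borel function.

*Lower bound.* Let $g\in\mathcal V$ be normalized, and take $\tau$ and $h$ from Lemma 3 with $\delta=\frac12$. Let $Z'$ consist of the points of $Z$ at $\rho$-distance at most $\frac12$ from a zero of $g$. By separation, each zero $b$ accounts for boundedly many such points $a$, and they satisfy $1-|a|\asymp1-|b|$. Hence $Z'$ satisfies the Blaschke condition.

For $a\in Z\setminus Z'$, the mean value property and Lemma 3 give $e^{-h(a)}\le|g(a)|$. On $Z'$ we use $e^{-h}\le1$. It follows that $\sum_{a\in Z}(1-|a|)e^{-2h(a)}<\infty$. By Lemma 4,

$$\sum_{a\in Z\cap\Gamma_\alpha(\zeta)}\frac{e^{-2h(a)}}{v(a)}<\infty\qquad\text{for $\sigma$-almost every }\zeta.$$

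At $\sigma$-almost every $\zeta$, and for any $q>d\tau/d\sigma(\zeta)$, we have $e^{-2qv}\le e^{-2h}/v$ at all but finitely many points of $Z\cap\Gamma_\alpha(\zeta)$. Thus $q_*\le d\tau/d\sigma$, and $S_{q_*\sigma}$ divides $g$. Since $g$ was arbitrary, $\sigma_Z\ge q_*\sigma$.

*Upper bound.* Fix a nonempty set $E=E_{q,M}$, a number $\varepsilon\in(0,1)$, and a normalized $g\in\mathcal V$ with singular measure $\tau$. Put $\nu=\tau|_E$ and

$$g_1=\frac{g}{S_\nu}\,S_{\varepsilon\nu}\,S_{q\sigma}.$$

This function is normalized, and

$$|g_1|\le|S|^q,\qquad|g_1|\le e^{P\nu}|g|,\qquad|g_1|\le e^{-\varepsilon P\nu}.\tag{8}$$

We claim that $g_1\in\mathcal V$. Discard the finitely many points with $|a|<\frac12$, set $\beta=\alpha/3$, and divide the remaining points into three classes.

First consider the points with $I_\beta(a)\cap E\ne\emptyset$. Given $x\in\mathbb T$, let $\zeta$ be a nearest point of $E$. If $a$ is in this class and $x\in I_\beta(a)$, then $d(x,\zeta)<2\beta(1-|a|)$, so $a\in\Gamma_\alpha(\zeta)$. By the first bound in (8), the sum of $\mathbf 1_{I_\beta(a)}(x)|g_1(a)|^2$ over this class is at most $M$. Integration with respect to $m$ shows that $\sum(1-|a|)|g_1(a)|^2$ converges over this class.

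Next consider the remaining points with $P\nu(a)\le1$. Their contribution is finite by the second bound in (8).

The last class consists of the points with $I_\beta(a)\cap E=\emptyset$ and $P\nu(a)>1$. For such a point, for $x\in I_{\beta/2}(a)$, and for $\xi\in E$, we have $|\xi-a|\asymp|\xi-x|$, with constants depending only on $\beta$. Therefore

$$P\nu(a)\asymp(1-|a|)\,\Phi(x),\qquad\text{where }\Phi(x)=\int_E\frac{d\nu(\xi)}{|\xi-x|^2}.$$

By separation, the cone $\Gamma_{\beta/2}(x)$ contains boundedly many points of $Z$ with $2^{-j-1}<1-|a|\le2^{-j}$, uniformly in $x$ and $j$. The third bound in (8) then gives, for this class,

$$\sum_a\mathbf 1_{I_{\beta/2}(a)}(x)\,|g_1(a)|^2\le C\sum_{j:\ 2^{-j}\Phi(x)\ge c}\exp\big(-c\varepsilon2^{-j}\Phi(x)\big).$$

The numbers $2^{-j}\Phi(x)$ form a geometric progression, so the right side is bounded independently of $x$. Integration in $x$ completes the proof of the claim.

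Since $\theta_Z$ divides $g_1$, we have $\sigma_Z|_E\le\varepsilon\nu+q\sigma|_E$. Letting $\varepsilon\to0$ gives $d\sigma_Z/d\sigma\le q$ at $\sigma$-almost every point of $E_{q,M}$. Taking all rational $q$ and $M$ yields $d\sigma_Z/d\sigma\le q_*$. ∎

### B.4. Separated Samples

*Proof of Theorem 6.* Suppose $Z$ is separated and $\sigma_Z=\sigma$. Given a rational $p\in(0,2)$, choose $\alpha\in(0,\frac12)$ so small that

$$2q:=p\,\frac{1+2\alpha}{1-2\alpha}<2.$$

By Theorem 5, the sum of $|S(a)|^{2q}$ over $Z\cap\Gamma_\alpha(\zeta)$ diverges for $\sigma$-almost every $\zeta$.

For $a$ in this cone, let $J_a=[\,|a|,\ |a|+\alpha(1-|a|)\,]$. If $r\in J_a$, then $|r\zeta-a|\le2\alpha(1-|a|)$, so Harnack's inequality gives $|S(r\zeta)|^p\ge|S(a)|^{2q}$. Each $J_a$ has measure at least $\alpha$ with respect to $dr/(1-r)$, and these intervals have bounded overlap by separation. Hence the radial integral diverges. Monotonicity in $p$ extends this to all $p\in(0,2)$.

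Conversely, suppose the radial integrals diverge. Let $Z$ be the set $Y$ of Lemma 5 for $M_\ell=\lceil e^{2\ell}/\ell^2\rceil$. By property 1,

$$\sum_{a\in Z}(1-|a|)|S(a)|^2\le\sum_\ell M_\ell\, e^{-2(\ell-1)}<\infty.$$

Thus $S\in\mathcal V$, and $\sigma_Z\le\sigma$.

Let $0<p<2$. For $\sigma$-almost every $\zeta$, properties 3 and 4 show that $\sum_\ell n_\ell(\zeta)e^{-p\ell}$ is a divergent series with finite terms. By property 2,

$$\sum_{a\in Z\cap\Gamma_{15}(\zeta)}|S(a)|^p\ge\sum_\ell\min(M_\ell,n_\ell(\zeta))\,e^{-p\ell}.$$

If $n_\ell(\zeta)\ge M_\ell$ infinitely often, the terms on the right are unbounded. Otherwise, they eventually agree with those of the divergent series. In both cases the sum is infinite. Theorem 5 gives $d\sigma_Z/d\sigma\ge1$, and so $\sigma_Z=\sigma$. ∎

### B.5. The Low-Pass Example

*Proof of Proposition 1.* Use the half-plane coordinate $w=(1+z)/(1-z)$, and let $S=e^{-sw}$. The sample points become $y_n=(\log n)/(2s)$, and $1-|a_n|\asymp1/y_n$. Since $|S(a_n)|^2=1/n$, we have $S^q\in\mathcal V$ for all $q>1$. Hence $\theta_Z$ divides $S$.

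Conversely, let $g\in\mathcal V$ be normalized and write $G(w)=g(z)$. Cauchy's estimate gives $|G'(y)|\le1$ for $y\ge1$. Thus $|G(y)|\le|G(y_n)|+1/(2sn)$ on $[y_n,y_{n+1}]$ for large $n$. The integral of $e^{2sy}$ over this interval is $1/(2s)$, so

$$\int_1^\infty|G(y)|^2e^{2sy}\,\frac{dy}y<\infty.$$

Define

$$F(w)=\int_0^\infty \frac{G(w+x)}{(w+x)^{2}}\,dx.$$

This function is analytic in the right half-plane, is bounded on $\operatorname{Re}w\ge1$, and satisfies $F'=-G/w^2$. Cauchy–Schwarz gives $|F(y)|\le Ce^{-sy}$ for real $y\ge1$.

The function $e^{sw}F(w)$ therefore has exponential type on $\operatorname{Re}w\geq 1$, and it is bounded on the line $\operatorname{Re}w=1$ and on the ray $[1,\infty)$. By the Phragmén–Lindelöf principle in the two quadrants, it is bounded on $\operatorname{Re}w\ge1$. Cauchy's estimate now gives

$$|G(w)|\le C|w|^2e^{-s\operatorname{Re}w}\qquad(\operatorname{Re}w\ge2).$$

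Together with $|G|\le1$, this shows that $e^{sw}G(w)/(1+w)^2$ is bounded in the right half-plane. Equivalently, $(1-z)^2g/S\in H^\infty$. Since $1-z$ is outer, $S$ divides $g$. Hence $\theta_Z=S$. ∎
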